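# A Short Derivation of the Transfer Matrix Spectrum in Node Attributed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The detectability of communities in a sparse network is commonly studied through the leading eigenvalue of a message transfer matrix. For node attributed networks, the main theorem of Ren, Shao, Bishop and Zheng asserts that this matrix has a real spectrum, that its largest eigenvalue does not depend on the node, and that this eigenvalue is given by an explicit formula. Here we obtain the whole spectrum from one matrix identity, without constructing eigenvectors or computing a trace. The first two assertions follow for all parameters. The third is false as stated, and the same short argument proves it on exactly the range where it is true, namely $\omega_{in}-\omega_{out}\ge q_b(\gamma-1)\omega_{out}$. This range contains the synthetic experiments of Ren et al. Outside it, we give an assortative $4\times4$ counterexample that can be checked by hand.

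**Index Terms:** Community detection, attributed networks, stochastic block model, transfer matrix, detectability.

## 1 Introduction

Networks from social and biological systems often divide into groups of densely connected nodes, called communities. The Stochastic Block Model (SBM) [2] is the standard setting in which to ask when such groups can be recovered. In the sparse case, the question is usually approached by linearizing Belief Propagation (BP) at an uninformative state. The growth of a perturbation is then described by the leading eigenvalue of a small matrix, the message transfer matrix [3], [4].

Nodes often carry attributes as well as links. Ren, Shao, Bishop and Zheng [1] incorporated them through the Cluster Representative SBM (CRSBM), and studied the case in which each attribute category contains several communities. Their Theorem 1 makes three assertions about the transfer matrix $T^i$ of a node $i$:

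- **(a)** All eigenvalues of $T^i$ are real.
- **(b)** The largest eigenvalue $\lambda_1(T^i)$ is the same for all nodes.
- **(c)** This eigenvalue equals the number $\lambda$ in (4) below.

The proof in [1] treats the eigenvalues family by family and recovers the last one from the trace. The comparison of that eigenvalue with $\lambda$ is left to a computation that is not displayed. This comparison can fail, so (c) cannot be proved without a further hypothesis.

In this paper, we separate $\lambda$ from the matrix before looking for eigenvalues. The remainder involves only the node's own category, where it acts as a product of two linear polynomials in the all-ones matrix. The gaps between $\lambda$ and the other eigenvalues therefore appear already factored, and their signs can be read off.

Our contributions are as follows. 1) We give a short, self-contained derivation of the full spectrum, which proves (a) and (b) for all parameters. 2) We prove (c) under a condition that is both necessary and sufficient. 3) We give an explicit counterexample to the unrestricted form of (c), and describe the effect on the detectability condition of [1].

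## 2 Related Work

We mention only the work closest to the theorem and refer to [4] for a survey of detectability. Decelle et al. [3] analyzed the stability of BP on the SBM, which leads to a threshold of Kesten–Stigum type [5]. For categorical attributes, Y. Li [6] carried out a stability analysis of a different model, with one transfer matrix for each type of edge.

The closest work is [1], which contains the only earlier argument for the theorem that we know of. The matrix $T^i$, the eigenvalue $\lambda$ and the observation $\mathbf 1^{\mathrm T}T^i=0$ all come from that paper. We are not aware of an earlier correction. Our references to its statements and equations are to the arXiv version.

Another line of work concerns matrices whose blocks are combinations of identity and all-ones matrices. Their spectra consist of the eigenvalues of within-block contrasts and those of an equitable quotient matrix [7, Lemma 3.3]. J. Li and Peel [8] recently computed a spectrum of this type for communities of two sizes. Applied to $T^i$, the quotient method leaves a $2\times2$ matrix whose eigenvalues must still be found and compared with $\lambda$. Like these works, we use the standard spectrum of the all-ones matrix, but our proof invokes none of their results.

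## 3 The Model

*Notations:* The network has $n$ nodes and $q$ communities, labeled by $[q]=\{1,\dots,q\}$. Our $q$ is written $q^*$ in [1]. The symbols $I$ and $\mathbf 1$ denote the identity matrix and the all-ones column vector, with sizes given by the context. For $\mathbf x\in\mathbb R^q$ and $A\subseteq[q]$, the vector $\mathbf x_A$ is the restriction of $\mathbf x$ to $A$.

### 3.1 Model Description

The communities are divided into at least two categories, each containing $q_b\ge2$ communities, so that $q-q_b\ge2$. Fix a node $i$, and let $A\subset[q]$ be the set of communities in its category. A parameter $\gamma>1$ measures the dependence on attributes. The popularity vector $\mathbf f$ and the belief vector $\boldsymbol\psi$ of the node [1, Eq. (18)] are

$$
f_r=\begin{cases}1,&r\in A,\\ \gamma,&r\notin A,\end{cases}
\qquad
\psi_r=\frac{\gamma}{Zf_r},
\qquad
Z=q_b\gamma+q-q_b. \tag{1}
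$$

Thus $\mathbf 1^{\mathrm T}\boldsymbol\psi=1$. Given $c_{in}>0$ and $c_{out}\ge0$, the $q\times q$ matrix $\Omega$ has diagonal entries $\omega_{in}$ and off-diagonal entries $\omega_{out}$, where

$$
\omega_{in}=\frac{c_{in}}n,\qquad
\omega_{out}=\frac{\eta\,c_{out}}n,\qquad
\eta=\frac{q_b-1+\gamma^{-2}(q-q_b)}{q-1}. \tag{2}
$$

Put $F=\operatorname{diag}(\mathbf f)$ and $\Psi=\operatorname{diag}(\boldsymbol\psi)$, and let $\tilde D$ be the diagonal matrix of row sums of $\Psi\Omega F$. The transfer matrix [1, Eq. (20)] is

$$
T^i=\Pi\,\tilde D^{-1}\Psi\,\Omega F,\qquad \Pi=I-\boldsymbol\psi\mathbf 1^{\mathrm T}. \tag{3}
$$

The value asserted in [1, Eq. (22)] for its largest eigenvalue is

$$
\lambda=\frac{\omega_{in}-\omega_{out}}{\omega_{in}+(q-1-q_b)\omega_{out}+q_b\gamma^{-1}\omega_{out}}. \tag{4}
$$

### 3.2 Model Parameters

We abbreviate

$$
\Delta=\omega_{in}-\omega_{out},\qquad
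\theta=\Delta-q_b(\gamma-1)\omega_{out},\qquad
S=\mathbf 1^{\mathrm T}\mathbf f=q_b+\gamma(q-q_b),
$$

and set

$$
w=\frac1{\Delta+S\omega_{out}/\gamma},\qquad
\kappa=w-\frac1{\Delta+S\omega_{out}}. \tag{5}
$$

Then (4) reads $\lambda=w\Delta$. Since $S>S/\gamma>1$, both denominators in (5) are at least $\omega_{in}>0$. It follows that $\kappa\ge0$, with $\kappa>0$ whenever $\omega_{out}>0$.

## 4 Transfer Matrix and Detectability

We first state the spectrum of $T^i$, and then examine the detectability condition that was derived from it in [1].

### 4.1 Spectrum of the Transfer Matrix

**Theorem 1.** *For every node $i$, the eigenvalues of $T^i$, listed with algebraic multiplicity, are*

$$
0,\qquad
\underbrace{\lambda,\ \dots,\ \lambda}_{q-q_b-1},\qquad
\underbrace{\lambda-\kappa\Delta,\ \dots,\ \lambda-\kappa\Delta}_{q_b-1},\qquad
\lambda-\kappa\,\frac{q-q_b}{Z}\,\theta. \tag{6}
$$

*In particular, they are real and do not depend on $i$. The largest of them equals $\lambda$ if and only if $\theta\ge0$, that is,*

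$$
\omega_{in}-\omega_{out}\ \ge\ q_b(\gamma-1)\,\omega_{out}. \tag{7}
$$

*Proof:* The proof is given in the Appendix. ∎

**Remark 1.** Ren et al. also give an entrywise expression for the transfer matrix [1, Eq. (19)]:

$$
\hat T_{rs}=\frac{\omega_{rs}f_s\psi_r}{\sum_u\omega_{ru}f_u\psi_u}-\psi_r\sum_u\frac{\omega_{us}f_s\psi_u}{\sum_v\omega_{uv}f_v\psi_v},
$$

where $\omega_{rs}$ are the entries of $\Omega$. This matrix differs from (3) in general, but our argument covers it too. By (1), every denominator equals $(\gamma/Z)(\Delta+q\omega_{out})$, and $\Psi=(\gamma/Z)F^{-1}$. Identity (10) of the Appendix gives

$$
\hat T=\frac{\Pi F^{-1}\Omega F}{\Delta+q\omega_{out}}=\frac{\Delta}{\Delta+q\omega_{out}}\,\Pi .
$$

Since $\Pi$ is a projection of rank $q-1$, assertions (a) and (b) hold for $\hat T$. However, $S/\gamma<q$, so its largest eigenvalue is strictly below $\lambda$ whenever $\omega_{in}>\omega_{out}>0$. Assertion (c) must therefore be read as a statement about (3), which is also the matrix used in the proof in [1].

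### 4.2 Detectability Condition

Let $\tilde c>1$ be the average excess degree, and let $\epsilon=c_{out}/c_{in}\le1$. Then $\omega_{out}/\omega_{in}=\eta\epsilon<1$ and $\lambda>0$. The criterion for detectability adopted in [1] is $\tilde c\,\lambda_1(T^i)^2>1$. Rearranging (4), we find that $\tilde c\lambda^2>1$ is equivalent to

$$
\epsilon<\frac{\sqrt{\tilde c}-1}{\eta\,\big(q-q_b+q_b\gamma^{-1}+\sqrt{\tilde c}-1\big)}, \tag{8}
$$

which is [1, Eq. (23)]. In the same variables, (7) becomes

$$
\epsilon\le\epsilon_0=\frac1{\eta\,[1+q_b(\gamma-1)]}. \tag{9}
$$

By Theorem 1, $\lambda$ is always an eigenvalue. Hence (8) is always sufficient for $\tilde c\,\lambda_1(T^i)^2>1$, and it is also necessary when (9) holds. Section 5.1 shows that necessity can fail otherwise.

**Remark 2.** Like the theorem of [1], our result concerns a specified matrix. We neither use nor establish that (1) is a fixed point of BP, or that the eigenvalue criterion decides whether the communities can be recovered.

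## 5 Examples and Comparison

### 5.1 Verification of the Condition

The synthetic experiments of [1] use $q=4$, $q_b=2$ and $\gamma=2$, which give $\eta=1/2$ and $\epsilon_0=2/3$. The three ratios tested there, $4/7$, $1/2$ and $11/24$, all satisfy (9). Thus (c) is correct in those experiments.

Now keep $q$, $q_b$ and $\gamma$, and take the assortative values $c_{in}=10$ and $c_{out}=8$. For $A=\{1,2\}$,

$$
\boldsymbol\psi=\frac16\begin{pmatrix}2\\2\\1\\1\end{pmatrix},\qquad
\tilde D^{-1}\Psi\Omega F=\frac1{45}
\begin{pmatrix}15&6&12&12\\6&15&12&12\\5&5&25&10\\5&5&10&25\end{pmatrix}.
$$

For $\mathbf x=(1,1,-1,-1)^{\mathrm T}$, we obtain

$$
T^i\mathbf x=-\frac1{45}(3,3,25,25)^{\mathrm T}+\frac{56}{45}\,\boldsymbol\psi=\frac{47}{135}\,\mathbf x,
$$

whereas (4) gives $\lambda=1/3=45/135$. This disproves the unrestricted form of (c) independently of Theorem 1. It also agrees with (6), which here reads $0,\ 1/3,\ 1/5,\ 47/135$.

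The difference matters for the criterion. For Poisson degrees, $\tilde c=(c_{in}+3c_{out})/4=17/2$, so

$$
\tilde c\lambda^2=\frac{17}{18}<1<\frac{37553}{36450}=\tilde c\,\lambda_1(T^i)^2 .
$$

**Remark 3.** The appendix of [1] at one point writes $\boldsymbol\psi\propto(\gamma,1,\dots,1)^{\mathrm T}$, in conflict with its Eq. (18). Using that vector in (3) does not restore (c). Take $q=4$, $q_b=2$, $\gamma=4$, $c_{in}=9$ and $c_{out}=8$, and put $\mathbf v=(1,-1,0,0)^{\mathrm T}$. Then $T^i\mathbf v=\mathbf v/6$ and $T^i\mathbf x=(29\mathbf x+30\mathbf v)/63$. Hence $29/63$ is an eigenvalue, while $\lambda=28/63$.

### 5.2 Comparison with the Earlier Proof

Besides the zero eigenvalue, which both proofs obtain in the same way, the argument in [1] has five steps:

1. It shows that the matrices of different nodes are similar.
2. It verifies two families of eigenvectors.
3. It deduces that the last eigenvalue is real from the pairing of complex eigenvalues.
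4. It determines that eigenvalue from the trace.
5. It compares the resulting rational function of the parameters with $\lambda$.

The calculations for steps 2, 4 and 5 are omitted there, and step 5 needs the hypothesis (7). Our proof replaces all five steps by the identity (11) and its restriction (12), with every calculation shown. The parameter $\theta$ arises as the value of one factor in (12), so no rational functions have to be subtracted or factored.

## 6 Conclusion

We have derived the spectrum of the CRSBM transfer matrix by writing it as a multiple of a projection minus a correction from the node's own category. The spectrum is always real and independent of the node, as asserted by Ren et al. Their formula always gives an eigenvalue, and it gives the largest one exactly under condition (7). Their detectability condition remains sufficient for the eigenvalue criterion, and is equivalent to it in the range (9).

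## Appendix

*Proof of Theorem 1:* We have $\Omega F=\Delta F+\omega_{out}\mathbf 1\mathbf f^{\mathrm T}$. By (1), $F^{-1}\mathbf 1$ is a multiple of $\boldsymbol\psi$, and $\Pi\boldsymbol\psi=0$. Hence

$$
\Pi F^{-1}\Omega F=\Delta\,\Pi. \tag{10}
$$

The $r$th row sum of $\Psi\Omega F$ is $\psi_r(\Delta f_r+S\omega_{out})$. By (5), the diagonal matrix $\tilde D^{-1}\Psi$ therefore has entries $w-\kappa$ on $A$ and $w/\gamma$ off $A$. In other words, $\tilde D^{-1}\Psi=wF^{-1}-\kappa P$, where $P$ sets the coordinates outside $A$ to zero. Substituting in (3) and using (10) gives

$$
T^i=\lambda\,\Pi-\kappa N,\qquad N=\Pi P\,\Omega F. \tag{11}
$$

The matrix $\Pi$ projects onto the hyperplane $H=\{\mathbf x:\mathbf 1^{\mathrm T}\mathbf x=0\}$. So $T^i$ and $N$ map $\mathbb R^q$ into $H$, and $T^i=\lambda I-\kappa N$ on $H$. The eigenvalues of $T^i$ are thus $0$ and the numbers $\lambda-\kappa\nu$, where $\nu$ runs over the eigenvalues of $N|_H$.

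Let $J$ be the $q_b\times q_b$ all-ones matrix. For $\mathbf x\in H$, the entries outside $A$ sum to $-\mathbf 1^{\mathrm T}\mathbf x_A$, so $\mathbf f^{\mathrm T}\mathbf x=-(\gamma-1)\mathbf 1^{\mathrm T}\mathbf x_A$. Hence $P\Omega F\mathbf x$ equals $(\Delta I-(\gamma-1)\omega_{out}J)\mathbf x_A$ on $A$ and vanishes elsewhere. In particular, $N\mathbf x=0$ when $\mathbf x_A=0$. Since $\psi_r=\gamma/Z$ on $A$, we also get

$$
(N\mathbf x)_A=M\mathbf x_A,\qquad
M=\Big(I-\frac\gamma ZJ\Big)\Big(\Delta I-(\gamma-1)\omega_{out}J\Big). \tag{12}
$$

The map $\mathbf x\mapsto\mathbf x_A$ sends $H$ onto $\mathbb R^{q_b}$, so its kernel has dimension $q-q_b-1$. In a basis adapted to this kernel, $N|_H$ is block triangular, and its diagonal blocks are a zero matrix of that size and $M$. The eigenvalues of $J$ are $0$, taken $q_b-1$ times, and $q_b$. By (12), those of $M$ are $\Delta$, taken $q_b-1$ times, and $(1-\gamma q_b/Z)\,\theta=(q-q_b)\theta/Z$. This proves (6).

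If $\theta\ge0$, then $\Delta\ge0$ and $\lambda\ge0$. No number in (6) then exceeds $\lambda$, and $\lambda$ occurs because $q-q_b-1\ge1$. If $\theta<0$, then $\omega_{out}>0$, so $\kappa>0$ and the last number in (6) exceeds $\lambda$. ∎
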